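\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{times,amsmath,amsthm,amssymb,bm,enumitem,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\setenumerate[1]{leftmargin=*, topsep=2pt, itemsep=2pt, label={\upshape(\arabic*)}}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand\bx{\bm{x}}
\newcommand\bW{\mathbf{W}}
\newcommand\EE{\mathbb{E}}
\newcommand\FF{\mathbb{F}}
\newcommand\cT{\mathcal{T}}
\newcommand\fc{\mathsf{c}}
\newcommand\fm{\mathfrak{m}}
\newcommand\sd{\mathbin{\triangle}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}

\title{A Few Redundant Steps Can Provably Hide Parity\\ in a Correct Chain of Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-parity problem on $d$ bits is hard for finite-precision gradient methods, but \citet{Kim25} showed that it becomes easy when every example comes with a chain of thought (CoT) following one fixed tree of $2$-parities. We ask what happens when each example is worked out in its own way, subject only to every step being correct. We establish three results. (1) With teacher forcing, chains within $O(1)$ steps of the shortest length always make parity learnable in polynomial time, however much they vary. (2) This threshold is exact: any unbounded number of redundant steps can force superpolynomial cost. With $O(d)$ steps, a correct chain can even be sampled exactly from the input and the final answer, without knowing the target. (3) Without teacher forcing, even shortest chains can force exponential cost. In both settings, polynomial time suffices if some derivation is used with inverse polynomial frequency. The lower bounds are unconditional and hold for every architecture with polynomially bounded gradients.
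\end{abstract}

\section{Introduction}

Training on intermediate reasoning steps can turn an intractable learning problem into an easy one. The standard example is the parity of an unknown set of $k$ out of $d$ bits. When $k$ is a constant fraction of $d$, learning from final answers requires exponentially many gradient queries or exponentially fine precision \citep{Kearns98,Shai17}. Once the product is broken into $k-1$ multiplications of two bits and their values are supplied, recurrent networks learn it efficiently \citep{Wies23}. \citet{Kim25} proved that a one-layer transformer then needs one update with teacher forcing, and $\log_2k$ updates without it when equipped with a consistency filter.

These guarantees use the same decomposition for every training example. However, a parity has exponentially many decompositions, and collections of worked solutions rarely follow a single template. Solutions take their steps in different orders, and they contain detours which later cancel. The source of the data may even want to show correct reasoning while preventing others from learning from it \citep{Savani25}. It is therefore natural to ask \emph{whether a chain of thought must help merely because it is correct}.

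In this paper, we keep the data format of \citet{Kim25}, in which each token is the product of two earlier tokens, but let the decomposition be drawn afresh for each example from an arbitrary unknown distribution. In this format no step can be concealed on its own: each token has an inverse polynomial correlation with the product of some earlier pair, and this is the very signal that their transformer picks up. Nevertheless, we find that the target can be concealed with very little redundancy. Our contributions are as follows.
\begin{itemize}[leftmargin=15pt]
\item We construct correct chains of length $O(d)$ whose law depends on the target only through the final answer (Theorem~\ref{thm:perfect}). They give no advantage to any learner.
\item For every fixed $r$, we show that $O(r^7)$ redundant steps, a number independent of $d$ and $k$, can raise the cost of learning to $\Omega(d^{r+1})$ (Theorem~\ref{thm:few}). This is our main technical result.
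\item Conversely, with teacher forcing, parity is learnable at polynomial cost whenever each chain reads only $O(1)$ irrelevant bits, and in particular when it has $O(1)$ redundant steps (Theorem~\ref{thm:with}). For shortest chains, the first gradient of the transformer of \citet{Kim25} already identifies the target (Proposition~\ref{thm:tf}).
\item Without teacher forcing, brevity offers no protection, and the worst-case cost is governed by the frequency of the most common derivation (Theorem~\ref{thm:without}).
\end{itemize}
Together these give necessary and sufficient conditions on length and variability for CoT to guarantee polynomial cost (Corollary~\ref{thm:cor}).

\subsection{Related Works}

\paragraph{Parity and task decomposition.} Besides the works above, \citet{Wen25} analyze the sample efficiency of transformers trained on parity chains, and \citet{Huang26,Tsilivis26} show how such chains can be internalized. Positive results for general computations are given by \citet{Malach24,Joshi25}. These guarantees assume a fixed rule for producing the chain.

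\paragraph{Heterogeneous supervision.} The closest work is \citet{Joshi26}. Under cryptographic assumptions, they exhibit classes which are easy to learn from one source of correct CoT but hard to learn from several. They also consider noisy parity chains with different orders of summation. We treat all distributions over correct derivations of parity, obtain unconditional lower bounds, and identify the role of chain length. To our knowledge, neither the threshold at $k+O(1)$ steps nor the exact simulation result was known.

\paragraph{Hiding information in computations.} We define hiding through simulation, as in zero-knowledge proofs \citep{GMR89}. Theorem~\ref{thm:perfect} uses minimal codes \citep{AB98}, which \citet{BCS96} used for privacy in oblivious transfer. Theorem~\ref{thm:few} borrows the idea of hiding values by shuffling them among others \citep{IKOS06,Cheu19}. It also uses moment matching in the style of lower bounds for support size estimation \citep{RRSS09}, with interpolation at perfect squares as in \citet{Spalek08}. The local search in Theorem~\ref{thm:with} is the sparse--dense partition argument of \citet{Feder03}, and the algorithm of Theorem~\ref{thm:without} builds up parities as in staircase learning \citep{Abbe21}.

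\section{Problem Setup}

\paragraph{Notation.} Let $[n]=\{1,\dots,n\}$ and $x_S=\prod_{j\in S}x_j$. The symmetric difference of sets is denoted by $\sd$ and the Euclidean norm by $\norm{\cdot}$. We write $\xi_j=(1-x_j)/2\in\{0,1\}$, so that products of signs correspond to sums over $\FF_2$.

\subsection{Parity and Its Derivations}

The input $\bx=(x_1,\dots,x_d)$ is uniform on $\{\pm1\}^d$. The target $p$ belongs to the family $P$ of $k$-element subsets of $[d]$, and the answer is $y=p(\bx)=x_p$. Bits outside $p$ are called \emph{irrelevant}. Throughout, $d$ is sufficiently large and both $k$ and $d-k$ are $\Theta(d)$.

\paragraph{Derivations and teachers.} A \emph{derivation} of $p$ assigns to each position $d<m\le N$ two operands $\fc_1[m],\fc_2[m]<m$ such that the recursion
\[
x_m=x_{\fc_1[m]}\,x_{\fc_2[m]}
\]
yields $x_N=p(\bx)$ for every input. The two operands may coincide, which produces the \emph{constant token} $1$. A \emph{teacher} $\cT$ for $p$ is a probability distribution over derivations of $p$ with a common $N=\poly(d)$. A training example is obtained by drawing $\bx$ and a derivation independently and recording the values $x_1,\dots,x_N$. As in \citet{Kim25}, the operand indices are not recorded. We measure a teacher by three parameters.
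\begin{itemize}[leftmargin=15pt]
\item The \emph{slack} $s=(N-d)-(k-1)$ is the number of redundant steps.
\item The \emph{distraction} $b$ is the largest number of irrelevant bits used as operands in a single derivation. Different derivations may use different irrelevant bits.
\item The \emph{diversity} $\kappa$ is the reciprocal of the probability of the most likely derivation.
\end{itemize}
The teacher of \citet{Kim25} has $s=b=0$ and $\kappa=1$. The slack can always be increased by prepending constant tokens. The following elementary fact is proved in Appendix~\ref{app:with}.

\begin{lemma}\label{thm:slack}
Every teacher has $0\le b\le 2s$. If $s=0$, every derivation is a binary tree with leaf set $p$.
\end{lemma}

Two features of the format make the question nontrivial. If the derivation could depend on $\bx$, then for almost every input any string ending in $y$ would be a correct chain. If a constant $-1$ were available, the teacher could multiply each relevant bit by a secret random sign. Our lower bounds use neither device, and our upper bounds rely on their absence.

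\paragraph{Interaction terms.} Following \citet{Kim25}, we call $S\subseteq[N]$ \emph{trivial} for a derivation if $x_S\equiv1$. Otherwise $x_S$ is a nonempty parity of the inputs and has mean zero. Averaging over the teacher gives
\begin{equation}\label{eqn:mu}
\mu(S):=\EE[x_S]=\Pr\nolimits_{\cT}(S\text{ is trivial}).
\end{equation}
Thus the signals from different derivations can dilute one another, but cannot cancel.

\subsection{Training Model}\label{sec:model}

The learner chooses a differentiable per-example loss $\ell$, with any number of parameters $\theta$, and sets $L(\theta)=\EE[\ell]$. We distinguish two regimes.

\textit{With teacher forcing}: $\ell=\ell(\theta;x_1,\dots,x_N)$ may depend on the whole chain, and $\norm{\nabla\ell}\le1$.

\textit{Without teacher forcing}: the model generates its own chain from $\bx$, and the true tokens serve only as labels. Thus $\ell=\sum_{m>d}\ell_m(\theta;\bx,x_m)$, and we require $\sum_m\max_{x_m}\norm{\nabla\ell_m}\le1$. The end-to-end objective of \citet{Kim25} has this form after rescaling.

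An algorithm makes $T$ adaptive queries to an oracle which returns $\nabla L(\theta)$ up to an adversarial error of norm $\varepsilon$, and then outputs a predictor $\{\pm1\}^d\to\{\pm1\}$. The \emph{cost} of a class of teachers is the infimum of $T/\varepsilon^2$ over all losses and algorithms with expected test error at most $1/4$ for every teacher in the class and every oracle. Replacing the unit gradient bound by a polynomial one changes the cost by a polynomial factor. Some restriction on access to the data is needed, since Gaussian elimination learns parity from raw samples. Finite samples are discussed at the end of Appendix~\ref{app:perfect}.

\paragraph{Estimating interactions.} For our general upper bounds, it suffices to use the next-token predictors
\begin{equation}\label{eqn:model}
f_m=a_m\prod_{j<m}(1-\theta_j+\theta_jx_j),\qquad \ell=\frac1{8N^2}\sum_{m>d}(f_m-x_m)^2,
\end{equation}
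with parameters $a_m\in[-1,1]$ and $\theta_j\in[0,1]$. This loss satisfies the gradient bound. Let $m=\max S>d$. At $a=0$ and $\theta=1_{S\setminus\{m\}}$ we have $\partial L/\partial a_m=-\mu(S)/(4N^2)$, so one query estimates $\mu(S)$ within $4N^2\varepsilon$. Nonempty subsets of $[d]$ have $\mu(S)=0$ and need no query. Without teacher forcing, we restrict the product in \eqref{eqn:model} to $j\le d$ and obtain $\mu(S\cup\{m\})$ for $S\subseteq[d]$.

\section{Main Results}

\subsection{Hardness of Parity with Correct CoT}

Consider a set of targets $P'\subseteq P$ and a teacher $\cT_p$ for each $p\in P'$. We call this family \emph{$\delta$-simulatable} if there is a single randomized map $\mathsf{Sim}$ such that, for every $p\in P'$, the law of $(\bx,\mathsf{Sim}(\bx,p(\bx)))$ is within total variation distance $\delta$ of a training example from $\cT_p$. The usual variance argument then applies.

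\begin{lemma}\label{thm:sim}
Let $(\cT_p)_{p\in P'}$ be $\delta$-simulatable with $|P'|\ge16$, and let $\kappa\in\mathbb{N}\cup\{\infty\}$. The class of teachers of diversity at most $\kappa$ which use only the derivations of some $\cT_p$ has cost at least $\frac1{288}\min\{|P'|,\delta^{-2},\kappa\}$, even with teacher forcing.
\end{lemma}

Our first result shows that simulation can be exact. It is proved along with Lemma~\ref{thm:sim} in Appendix~\ref{app:perfect}.

\begin{thm}[perfectly uninformative CoT]\label{thm:perfect}
Let $1\le a\le k$ and $0\le u-a\le d-k$. There is a $0$-simulatable family with $|P'|=\binom ua$ whose teachers have slack $O(u)$ and distraction at most $u-a$.
\end{thm}

Taking $(u,a)=(d,k)$ gives chains of length $O(d)$ for all of $P$ which a learner could have generated from the final answers by itself. This conclusion is not specific to gradient methods. Taking $u=2a$ shows that for any fixed $\gamma>0$, chains of length $(1+\gamma)k$ can have cost $e^{\Omega(d)}$. Taking $(u,a)=(k+b,k)$ shows that distraction $b$ can have cost $\Omega(\binom{k+b}{b})$.

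\textit{Sketch of proof.} The teacher first encodes $u$ input bits with a fixed linear code. It then writes the secret parity as the product of a random subset of the code bits, and multiplies these in one at a time. The learner can see whether a code bit was selected only when that bit equals $-1$. If no nonzero codeword has its support inside that of another, the visible selections are uniform subject to a single constraint, which is the final answer. \qed

This construction spends a constant number of steps per candidate bit, so it needs $\omega(\log d)$ redundant steps to give a superpolynomial bound. Far fewer are enough.

\begin{thm}[hardness from a few redundant steps]\label{thm:few}
There is an absolute constant $C$ such that for every fixed integer $r\ge1$, there is an $O(d^{-(r+1)/2})$-simulatable family with $|P'|=\Theta(d^{2r})$ whose teachers have slack at most $Cr^7$. Its cost is $\Omega(d^{r+1})$, even with teacher forcing. The implicit constants may depend on $r$.
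\end{thm}

\textit{Sketch of proof.} The target is a known set of bits with $2r$ unknown \emph{decoys} removed. The teacher multiplies its factors in random order, so that the running product reveals only how many of them equal $-1$. Each decoy is included either twice or not at all. It then cancels from the answer, yet is used once on average, like a relevant bit. The fluctuations of the count still expose the decoys. They would not if the teacher could add one factor $-1$ for each omitted decoy, but no product of inputs is identically $-1$.

The main step is to imitate this missing constant. Consider a product of $r$ random input bits whose partial products are each written down $n$ times. The low-order moments of the resulting counts are polynomials in $n$. Extrapolating to $n=0$ gives a random sign which leaves no record of its computation. From this signed identity we build two genuine randomized computations whose counts agree up to order $r$, except for a constant shift. Finally, the necessary steps of the chain supply binomial noise for free, since a product of three bits can be computed in two orders. Shuffling the redundant steps into this noise converts agreement of moments into closeness in total variation. See Appendix~\ref{app:few} for the full proof. \qed

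\subsection{Learning with Teacher Forcing}

We next show that a bounded number of redundant steps, or of irrelevant bits, cannot cause superpolynomial cost. No assumption is made on the diversity.

\begin{thm}[arbitrary CoT with teacher forcing]\label{thm:with}
Given $b$, there is an algorithm using the loss \eqref{eqn:model} which recovers $p$ exactly from any teacher of distraction at most $b$. Its running time, number of queries and inverse precision are $N^{O(b+1)}$. In particular, slack $s$ has cost $N^{O(s+1)}$.
\end{thm}

By Theorem~\ref{thm:perfect}, the dependence on $b$ is optimal up to the constant in the exponent when $1\le b\le\sqrt d$ and $N$ is at least a large constant times $d$.

\textit{Sketch of proof.} A trivial set contains at most $b$ irrelevant bits. On the other hand, among any $2b+1$ relevant bits, some $b+1$ lie together in a small set which is trivial with noticeable probability. By \eqref{eqn:mu}, such sets can be detected. A local search then locates $p$ up to $4b$ bits, and the final answer settles the rest. The details are in Appendix~\ref{app:with}. \qed

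For shortest chains no special model is required. The teacher-forced population loss of \citet{Kim25} is
\begin{equation}\label{eqn:ks}
L(\bW)=\frac12\sum_{m=d+1}^{d+k-1}\EE\big[(\phi(z_m)-x_m)^2\big],\qquad z_m=\frac{\sum_{j<m}e^{w_{j,m}}x_j}{\sum_{j<m}e^{w_{j,m}}}.
\end{equation}
We assume $\phi(0)=-1$ and $\phi'(t)=2ct+c't^3+O(|t|^5)$ on $[-1,1]$ with $c>0$. This holds for $-\cos(\pi t)$ and for the piecewise quadratic link in their experiments.

\begin{prop}\label{thm:tf}
For any teacher of slack $0$, there is a number $\alpha$ such that for all $j\in[d]$,
\[
-\sum_{m>d}(m-1)^2\frac{\partial L}{\partial w_{j,m}}(\mathbf 0)=\alpha+2c\cdot1_{\{j\in p\}}+O(d^{-1/2}).
\]
Hence one gradient of \eqref{eqn:ks} with error $o(d^{-5/2})$ identifies $p$ as the indices of the $k$ largest such sums.
\end{prop}

\subsection{Learning without Teacher Forcing}

For their fixed tree, \citet{Kim25} dispense with teacher forcing at the price of logarithmically many updates. When the tree varies, the price can be exponential.

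\begin{thm}[arbitrary CoT without teacher forcing]\label{thm:without}
Let $\kappa\in\mathbb N$. The following hold without teacher forcing.
\begin{enumerate}
\item\label{item:up} The target can be recovered exactly from any teacher of diversity at most $\kappa$ in time $\poly(N,\kappa)$, using $4N^3\kappa^2$ queries with $\varepsilon=1/(16N^2\kappa)$.
\item\label{item:low} Teachers of slack $0$ and diversity at most $\kappa$ have cost $\Omega(\min\{\kappa,e^{\Omega(d)}\})$.
\end{enumerate}
\end{thm}

\textit{Sketch of proof.} For \ref{item:up}, at most $2\kappa$ parities occur at a given position with probability at least $1/(2\kappa)$. Those of the most likely derivation can be found by testing products of earlier ones. For \ref{item:low}, the teacher multiplies a random half of a known set of bits, then the secret bits, and then the other half. Consecutive tokens reveal the secret bits, but a single token from the middle of the chain is almost independent of the input. The proof is given in Appendix~\ref{app:without}. \qed

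Combining these results yields the following criterion.

\begin{cor}\label{thm:cor}
Let $s=s(d)\le\poly(d)$ and $\kappa=\kappa(d)$, and consider all teachers of slack $s$ and diversity at most $\kappa$.
\begin{enumerate}
\item With teacher forcing, the cost is polynomial in $d$ if and only if $\min\{s,\log_d\kappa\}=O(1)$.
\item Without teacher forcing, the cost is polynomial in $d$ if and only if $\log_d\kappa=O(1)$.
\end{enumerate}
\end{cor}

\begin{proof}
Sufficiency follows from Theorems~\ref{thm:with} and~\ref{thm:without}\ref{item:up}. If the minimum in (1) is unbounded, then for each $r$ there are infinitely many $d$ with $s\ge Cr^7$ and $\kappa\ge d^{r+1}$. After padding with constant tokens, Theorem~\ref{thm:few} and Lemma~\ref{thm:sim} give cost $\Omega(d^{r+1})$ along these $d$. Necessity in (2) follows from Theorem~\ref{thm:without}\ref{item:low} with the same padding.
\end{proof}

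\section{Conclusion}

Correctness alone does not make a chain of thought useful for learning parity. Efficient learning is guaranteed if some derivation recurs often or, given teacher forcing, if all derivations are within a constant number of steps of the shortest. Neither condition can be relaxed. Two questions remain open. For fixed slack $s$, we locate the exponent of $d$ in the cost only between $\Omega(s^{1/7})$ and $O(s)$. Also, our learners process the gradients they receive, and we do not know whether plain gradient descent on a transformer achieves the same guarantees.

\newpage
\appendix
\section*{\Large Appendix}

\section{Proof of Theorem \ref{thm:perfect}}\label{app:perfect}

We use the following result of \citet{Spielman96}. There is a constant $\rho_0>0$ such that for every $u$, some linear map $G_0:\FF_2^u\to\FF_2^{O(u)}$ is computed by $O(u)$ two-input XOR gates and sends every nonzero vector to a word of relative weight at least $\rho_0$.

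\begin{lemma}\label{thm:code}
For $n=400u$, there is an injective linear map $G:\FF_2^u\to\FF_2^n$, computed by $O(u)$ XOR gates, such that $\supp(Gz)\subseteq\supp(Gz')$ implies $z\in\{0,z'\}$.
\end{lemma}

\begin{proof}
Fix a constant $t$ with $(1-\rho_0)^t\le0.1$. Define each coordinate of $G$ independently by sampling $t$ coordinates of $G_0$ with replacement and summing a uniformly random subset of the samples. If $G_0z$ has relative weight $\rho\ge\rho_0$, each coordinate of $Gz$ equals $1$ with probability $(1-(1-\rho)^t)/2\in[0.45,0.5]$. By Hoeffding's inequality and a union bound, all $Gz$ with $z\ne0$ have weight in $(0.4n,0.6n)$, except with probability at most $2^{u+1}e^{-n/200}<1$. Fix such a $G$. If $\supp(Gz)\subseteq\supp(Gz')$ with $z\notin\{0,z'\}$, the weight of $Gz'$ is the sum of the weights of $Gz$ and $G(z+z')$. This exceeds $0.8n$, a contradiction.
\end{proof}

\paragraph{Constructing the teacher.} Fix disjoint sets $U,p_0\subseteq[d]$ of sizes $u$ and $k-a$, and let $P'=\{p_0\cup q:q\subseteq U,\ |q|=a\}$. We regard $q$ and $\xi=(\xi_j)_{j\in U}$ as vectors in $\FF_2^u$. The teacher for $p_0\cup q$ proceeds as follows.
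\begin{enumerate}
\item Compute the constant token and the signs $(-1)^{v_i}$, where $v=G\xi$, by a fixed circuit on $U$.
\item Draw $\omega$ uniformly from $\{\omega\in\FF_2^n:G^\top\omega=q\}$, which is nonempty because $G$ is injective. Start a running product at $1$. For $i=1,\dots,n$, multiply it by the token $(-1)^{v_i}$ if $\omega_i=1$, and by the constant token otherwise.
\item Multiply in the bits of $p_0$ in increasing order.
\end{enumerate}
Since $\langle\omega,G\xi\rangle=\langle q,\xi\rangle$, this is a derivation of $p_0\cup q$. It has $k-a+O(u)$ steps and reads no irrelevant bit outside $U\setminus q$.

\paragraph{Constructing the simulator.} Given $\bx$, the chain is a fixed function of the restriction $\omega_J$ to $J=\supp(v)$. This restriction is uniform on an affine subspace of $\FF_2^J$. A linear functional is constant on this subspace exactly when its extension by zeros lies in $(\ker G^\top)^\perp$, which is the image of $G$. By Lemma~\ref{thm:code}, the only codewords supported in $J$ are $0$ and $v$. Hence $\omega_J$ is uniform subject to the single constraint $\sum_{i\in J}\omega_i=\langle q,\xi\rangle$. Since $(-1)^{\langle q,\xi\rangle}=y\,x_{p_0}$, this law can be sampled from $(\bx,y)$ alone. \qed

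\paragraph{From simulation to hardness.} We prove a slightly more general form of Lemma~\ref{thm:sim}, following the argument of \citet{Shai17,Shamir18}.

\begin{lemma}\label{thm:general}
Fix a loss and teachers $(\cT_p)_{p\in P'}$ with $|P'|\ge16$, and let $L_p$ be the objective under $\cT_p$. Suppose that for each $\theta$ there is a function $g_\theta(\bx,y)$ with $\norm{g_\theta}\le1$ such that
\[
\norm{\nabla L_p(\theta)-\EE[g_\theta(\bx,p(\bx))]}\le\delta\quad\text{for all }p\in P'.
\]
Consider an algorithm which, for every oracle, has expected error at most $1/4$ on all teachers of diversity at most $\kappa$ that use only the derivations of some $\cT_p$. Then $T/\varepsilon^2\ge\frac1{72}\min\{|P'|,\delta^{-2},\kappa\}$.
\end{lemma}

\begin{proof}
Draw $p$ uniformly from $P'$. Let the teacher be the empirical distribution of $\kappa$ independent draws from $\cT_p$, or $\cT_p$ itself if $\kappa=\infty$, and call its objective $\widehat L$. For fixed $\theta$, independence gives $\EE\norm{\nabla\widehat L(\theta)-\nabla L_p(\theta)}^2\le1/\kappa$.

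Write $g_\theta=A_\theta(\bx)+yB_\theta(\bx)$, where $\norm{B_\theta}\le1$, and put $\bar g(\theta)=\EE[A_\theta(\bx)]$. Distinct parities are orthonormal, so Bessel's inequality in each coordinate yields $\EE_p\norm{\EE_{\bx}[p(\bx)B_\theta(\bx)]}^2\le1/|P'|$. Therefore
\[
\EE\norm{\nabla\widehat L(\theta)-\bar g(\theta)}^2\le3\eta,\qquad\eta:=\kappa^{-1}+\delta^2+|P'|^{-1}.
\]
Let the oracle return $\bar g(\theta)$ whenever this is within $\varepsilon$ of the true gradient, and the true gradient otherwise. Fix the randomness of the algorithm and consider the reference run in which every query is answered by $\bar g$. Its queries and its output $h$ do not depend on the teacher. By Markov's inequality, the actual run differs from it with probability at most $3T\eta/\varepsilon^2$. By Bessel's inequality again, $\EE_{p,\bx}[h(\bx)p(\bx)]\le|P'|^{-1/2}\le1/4$, so $h$ has average error at least $3/8$. Hence $3T\eta/\varepsilon^2\ge1/8$, which implies the claim.
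\end{proof}

Lemma~\ref{thm:sim} follows by taking $g_\theta(\bx,y)=\EE[\nabla\ell(\theta;\bx,\mathsf{Sim}(\bx,y))]$, with the expectation over the simulator. This satisfies the hypothesis with $2\delta$ in place of $\delta$.

\paragraph{Finite samples.} If the oracle approximates the empirical gradient on $n$ examples, the same proof applies with $1/n$ added to $\eta$. In the other direction, Hoeffding's inequality shows that $O(N/\varepsilon^2)$ examples estimate all $2^N$ values $\mu(S)$ within $\varepsilon$ with high probability. Thus Theorems~\ref{thm:with} and~\ref{thm:without}\ref{item:up} also hold for the empirical loss, after halving $\varepsilon$.

\section{Proof of Theorem \ref{thm:few}}\label{app:few}

Fix $r\ge1$. A \emph{gadget} is a random list of multiplication steps, chosen independently of $\bx$ and arranged in levels $1,\dots,r$. The operands of a step are inputs, the constant token, or tokens of the gadget at lower levels. Some of the tokens are designated as \emph{fillers}. Let $S_h$ be the number of tokens at level $h$ which equal $-1$, and let $X$ be the number of fillers which equal $-1$. The generating function of the gadget is
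\[
\EE\big[t^Xu_1^{S_1}\cdots u_r^{S_r}\,\big|\,\bx\big].
\]
Our gadgets read inputs only at independent uniformly random indices. Given $\bx$, the bits they read are i.i.d.\ with mean $\beta=\frac1d\sum_{j\le d}x_j$. The generating function is therefore a polynomial in $t,u_1,\dots,u_r,\beta$ which does not depend on $d$.

Running gadgets independently multiplies their generating functions, and choosing among gadgets at random forms a convex combination. The empty gadget has generating function $1$. Let $\fm$ be the ideal generated by $t-1,u_1-1,\dots,u_r-1$ and $\beta$. In this appendix, $\equiv$ denotes congruence modulo $\fm^{r+1}$.

\paragraph{Imitating a constant.} A filler identically equal to $-1$ would multiply the generating function by $t$. We show that this effect can be reproduced up to order $r$, starting with an auxiliary fact.

\begin{lemma}\label{thm:moments}
Let $\lambda\ge1$ and $M\ge8\lambda^2(2r+\log(8\lambda^2))$. There is a random vector $\omega\in\{\pm1\}^M$ with $\EE[\omega_i]=\lambda/M$ for all $i$, and $\EE[\prod_{i\in S}\omega_i]=0$ whenever $2\le|S|\le r$.
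\end{lemma}

\begin{proof}
In this proof, expectations are uniform over $\{\pm1\}^M$. The signed density $\rho=1+\frac\lambda M\sum_i\omega_i$ has the required moments. If no probability distribution has them, the separating hyperplane theorem gives a polynomial $Q$ of degree at most $r$ which is nonnegative on the cube and satisfies $\EE[Q\rho]<0$.

Let $B$ be the event $|\sum_i\omega_i|>M/(2\lambda)$. Then $\rho\ge\frac12-\lambda1_B$, and Hoeffding's inequality gives $\Pr(B)\le2e^{-M/(8\lambda^2)}\le e^{-2r}/(4\lambda^2)$. Every polynomial of degree at most $r$ on the cube satisfies $\EE[Q^2]^{1/2}\le e^r\EE|Q|$ \citep[Theorem 9.22]{OD14}. By the Cauchy--Schwarz inequality,
\[
\EE[Q\rho]\ge\EE[Q]\Big(\tfrac12-\lambda e^r\Pr(B)^{1/2}\Big)\ge0,
\]
a contradiction.
\end{proof}

\begin{lemma}[shift gadgets]\label{thm:shift}
For some $M=O(r^3)$, there are two gadgets, each with at most $M$ fillers and at most $M(r+1)^2$ steps per level, whose generating functions satisfy $\Psi_1\equiv t\,\Psi_0$.
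\end{lemma}

\begin{proof}
For $n\ge1$, define an elementary gadget as follows. Draw $i_1,\dots,i_r\in[d]$ independently and uniformly. At level $h$, compute $n$ copies of $x_{i_1}\cdots x_{i_h}$ by multiplying $x_{i_h}$ with a token of level $h-1$, or with the constant token if $h=1$. One token of level $r$ is the filler. Writing $x_{i_1}\cdots x_{i_h}=(-1)^{\eta_h}$ with $\eta_h\in\{0,1\}$, the generating function is
\[
\Phi_n=\EE\Big[t^{\eta_r}\prod_{h=1}^ru_h^{n\eta_h}\,\Big|\,\bx\Big].
\]
This formula also defines a polynomial for $n=0$, although no gadget corresponds to it:
\[
\Phi_0=\frac{1+t}2+\frac{\beta^r(1-t)}2\equiv\frac{1+t}2.
\]
Expanding $u_h^n=\sum_i\binom ni(u_h-1)^i$ shows that, modulo $\fm^{r+1}$, $\Phi_n$ is a polynomial in $n$ of degree at most $r$. With $R=r+1$, Lagrange interpolation at $n=1,4,\dots,R^2$ gives
\[
\Phi_0\equiv\sum_{i=1}^Ra_i\Phi_{i^2},\qquad a_i=\prod_{j\in[R]\setminus\{i\}}\frac{j^2}{j^2-i^2},\qquad|a_i|=\frac{2(R!)^2}{(R-i)!\,(R+i)!}\le2,
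\]
and $\sum_ia_i=1$. Hence $t\equiv2\sum_ia_i\Phi_{i^2}-1$. The right-hand side is a combination of elementary gadgets and the empty gadget. Its coefficients sum to $1$, and their absolute values sum to some $\lambda\in[3,4r+5]$. Grouping the positive and negative terms, we obtain mixtures $\Phi_+,\Phi_-$ of these gadgets such that
\[
t\equiv\frac{\lambda+1}2\Phi_+-\frac{\lambda-1}2\Phi_-=Z+\lambda\Delta,\qquad Z=\frac{\Phi_++\Phi_-}2,\quad\Delta=\frac{\Phi_+-\Phi_-}2.
\]
Here $Z$ is the generating function of a gadget. Moreover $\Delta\in\fm$, since every generating function equals $1$ at $t=u_1=\dots=u_r=1$.

Take $M=O(r^3)$ and $\omega$ from Lemma~\ref{thm:moments}. The first gadget consists of $M-1$ independent copies of $Z$, so $\Psi_0=Z^{M-1}$. The second draws $\omega$ and then runs $M$ independent gadgets, the $i$th being $\Phi_+$ or $\Phi_-$ according to the sign $\omega_i$. Since $\Delta^{r+1}\equiv0$,
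\[
\Psi_1=\EE_\omega\prod_{i=1}^M(Z+\omega_i\Delta)\equiv Z^M+\lambda Z^{M-1}\Delta\equiv t\,\Psi_0.\qedhere
\]
\end{proof}

\paragraph{Constructing the teacher.} Let $K=\lfloor k/(3r+1)\rfloor$ and fix $U\subseteq[d]$ with $|U|=k+2r$. Inside $U$, fix $rK$ disjoint \emph{helper triples}, divided into $r$ groups of $K$ triples. Let $V$ be the rest of $U$, so that $|V|\ge K$. The targets are $p=U\setminus D$, where the decoy set $D\subseteq V$ has size $2r$. There are $\Theta(d^{2r})$ of them. The teacher for $U\setminus D$ computes the constant token and then proceeds as follows.
\begin{enumerate}
\item Draw a set $O\subseteq D$ of omitted decoys uniformly among the subsets of even size, and put $e=|O|/2$. Draw $e$ copies of the gadget $\Psi_1$ and $r-e$ copies of $\Psi_0$ independently.
\item For each helper triple $(i,j,j')$, toss a fair coin to select its \emph{helper step}, either $x_ix_j$ or $x_ix_{j'}$. The unused bit, $x_{j'}$ or $x_j$ respectively, is its \emph{leftover}.
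\item For $h=1,\dots,r$, output block $h$. It consists of the $K$ helper steps of group $h$ and the level-$h$ steps of the gadgets, padded with constant tokens to length $K+rM(r+1)^2$, in uniformly random order.
\item Form a list of factors consisting of each bit of $V\setminus D$ once, each helper token and leftover once, each bit of $D\setminus O$ twice, and each filler twice. Pad it with the constant token to length $k-rK+4r+2rM$. Multiply the factors in uniformly random order into a running product which starts at $1$.
\end{enumerate}
Repeated factors cancel, and each helper token times its leftover is the product of its triple. Thus the last token is $x_{U\setminus D}$ for every input. There are $|V|-2r+2rK=k-rK$ factors listed once and at most $2r+rM$ listed twice, so the padding is possible. The slack is
\[
1+r\big(K+rM(r+1)^2\big)+(k-rK+4r+2rM)-(k-1)=r^2(r+1)^2M+2rM+4r+2,
\]
which is at most $Cr^7$ for an absolute constant $C$.

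\paragraph{Reducing to counts.} Let $Y_h$ be the number of $-1$s in block $h$, and let $I$ be the number of $-1$s in the list of factors. The orderings are uniform and independent, and they do not affect these counts. Hence, given $\bx$ and $(Y_1,\dots,Y_r,I)$, the chain has a law which does not depend on $D$. It suffices to simulate the counts.

Fix $\bx$ and consider a helper triple. There are three cases.
\begin{itemize}[leftmargin=15pt]
\item If $x_j=x_{j'}$, its contributions to the counts are deterministic.
\item If $x_j\ne x_{j'}$ and $x_i=1$, the helper token is a fair sign and the leftover is its negative. The triple adds a fair bit to $Y_h$ and exactly $1$ to $I$.
\item If $x_j\ne x_{j'}$ and $x_i=-1$, the helper token is a fair sign and the leftover equals it. The triple adds a fair bit to $Y_h$ and twice the same bit to $I$.
\end{itemize}
Let $K_h'$ and $K_h''$ be the numbers of triples of the last two kinds in group $h$. Given $\bx$ and $O$, we can write
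\begin{equation}\label{eqn:counts}
Y_h=y_h(\bx)+\widetilde Y_h,\qquad I=y_0(\bx)-\sum_{j\in D}\xi_j+2\sum_{j\in D\setminus O}\xi_j+2\widetilde X.
\end{equation}
The functions $y_0,\dots,y_r$ do not depend on $D$ or $O$; in particular $y_0$ includes the sum of $\xi_j$ over all of $V$. The vector $(\widetilde X,\widetilde Y_1,\dots,\widetilde Y_r)$ has generating function
\[
\Psi_1^e\Psi_0^{r-e}\,\Gamma,\qquad\Gamma=\prod_{h=1}^r\Big(\frac{1+u_h}2\Big)^{K_h'}\Big(\frac{1+u_ht}2\Big)^{K_h''}.
\]

\paragraph{Constructing the simulator.} Define \emph{ideal} counts by \eqref{eqn:counts}, but with the generating function $t^e\Psi_0^r\Gamma$. Equivalently, $\widetilde X=e+X'$, where $(X',\widetilde Y_1,\dots,\widetilde Y_r)$ has generating function $\Psi_0^r\Gamma$ and is independent of $O$ given $\bx$. Since $2e=|O|$,
\[
I=y_0(\bx)+H+2X',\qquad H=\sum_{j\in D\setminus O}\xi_j+\sum_{j\in O}(1-\xi_j).
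\]
Now $H$ is the weight of $(\xi_j)_{j\in D}$ after flipping a uniformly random even set of coordinates. It is therefore distributed as the weight of a uniform vector in $\{0,1\}^{2r}$ with the same parity as $\sum_{j\in D}\xi_j$. That parity is determined by $x_D=y\,x_U$. Hence the ideal counts can be sampled from $(\bx,y)$ without knowing $D$. The simulator samples them and outputs a random chain with these counts, or an arbitrary chain if they are out of range.

\paragraph{Bounding the simulation error.} For a polynomial in $t,u_1,\dots,u_r$, let $\norm{\cdot}_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative and equals $1$ on probability generating functions. Given $\bx$ and $O$, the total variation distance between the actual and ideal counts is
\begin{equation}\label{eqn:tv}
\tfrac12\norm{F_e\Gamma}_1,\qquad F_e:=\Psi_1^e\Psi_0^{r-e}-t^e\Psi_0^r,
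\end{equation}
with $\beta$ replaced by its value. By Lemma~\ref{thm:shift}, $F_e\in\fm^{r+1}$. Thus each of $F_0,\dots,F_r$ is a finite sum of products of $r+1$ generators of $\fm$, multiplied by polynomials depending only on $r$.

Each $K_h'$ and $K_h''$ is binomial with parameters $K$ and $1/4$. So all of them are at least $K/8$, except with probability $e^{-\Omega(d)}$ over $\bx$. On this event, with $n=\lfloor K/(8r+8)\rfloor=\Theta(d)$, the polynomial $\Gamma$ is a probability generating function times $\Gamma_0^{r+1}$, where
\[
\Gamma_0=\prod_{h=1}^r\Big(\frac{1+u_h}2\Big)^n\Big(\frac{1+u_ht}2\Big)^n.
\]
By unimodality of the binomial coefficients, $\norm{(v-1)(\frac{1+v}2)^n}_1=2^{1-n}\binom n{\lfloor n/2\rfloor}\le2/\sqrt n$ for a variable $v$. Using $u_1(t-1)=(u_1t-1)-(u_1-1)$, we obtain
\[
\norm{(u_h-1)\Gamma_0}_1\le\frac2{\sqrt n},\qquad\norm{(t-1)\Gamma_0}_1\le\frac4{\sqrt n},\qquad\norm{\beta\Gamma_0}_1=|\beta|.
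\]
In each term of $F_e\Gamma$, pair each of the $r+1$ generators with one copy of $\Gamma_0$. This bounds \eqref{eqn:tv} by $O((n^{-1/2}+|\beta|)^{r+1})$. Finally, $\EE|\beta|^{r+1}=O(d^{-(r+1)/2})$ by Khintchine's inequality. Averaging over $\bx$ and $O$ shows that the family is $O(d^{-(r+1)/2})$-simulatable. Since $2r\ge r+1$, Lemma~\ref{thm:sim} with $\kappa=\infty$, whose proof then uses only the teachers $\cT_p$, gives cost $\Omega(d^{r+1})$. \qed

\section{Proof of Theorem \ref{thm:with}}\label{app:with}

\paragraph{Proof of Lemma \ref{thm:slack}.} Suppose the last token has $g$ steps among its ancestors, counting itself. These steps and the inputs they read form a connected multigraph with $2g$ edges and at least $g+k$ vertices. Hence $g\ge k-1$, and equality forces a tree with leaf set $p$. Next, set all irrelevant bits to $1$. Every step with a constant operand becomes a copy or a constant and can be removed. What remains still derives $p$, so it has at least $k-1$ steps. Thus at most $s$ steps have an irrelevant operand, and $b\le2s$. \qed

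\medskip
We now prove the theorem. In a given derivation, the set $\Delta_m=\{m\}\sd\{\fc_1[m]\}\sd\{\fc_2[m]\}$ is trivial for each step $m$, and so is any symmetric difference of such sets. Every $j\in p$ belongs to some $\Delta_m$, since otherwise no generated token would depend on $x_j$. Conversely, an input which is never an operand belongs to no trivial set.

\paragraph{Detecting trivial sets.} Put $t=3(2b+1)$. Estimate $\mu(S)$ within $N^{-t}/3$ for all nonempty $S\subseteq[N]$ with $|S|\le t$; there are at most $N^t$ such sets. \emph{Accept} $S$ if its estimate exceeds $N^{-t}/2$. Call $A\subseteq[d]$ \emph{light} if $|S\cap A|\le b$ for every accepted $S$. We claim that
\begin{enumerate}[label=(\roman*)]
\item every subset of $p^c=[d]\setminus p$ is light;
\item every light set contains at most $2b$ elements of $p$.
\end{enumerate}
An accepted set has $\mu(S)>0$. By \eqref{eqn:mu} it is trivial in some derivation, so it contains at most $b$ irrelevant bits. This proves (i).

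For (ii), let $J\subseteq p$ have size $2b+1$ and fix a derivation. For each $j\in J$, choose a set $\Delta_m$ containing $j$ and retain it with probability $1/2$, independently. The symmetric difference $S$ of the retained sets is trivial and has size at most $t$. It contains each element of $J$ with probability $1/2$, so some outcome has $|S\cap J|\ge b+1$. Since this holds for every derivation, \eqref{eqn:mu} gives
\[
\sum_{|S|\le t,\ |S\cap J|\ge b+1}\mu(S)\ge1.
\]
Some term is at least $N^{-t}$, and the corresponding set is accepted. Hence no light set contains $J$.

\paragraph{Locating the target.} Start from $A=\emptyset$. While there is a light set $A'$ with $|A'|>|A|$ and $|A\sd A'|\le4b+1$, replace $A$ by $A'$. There are at most $d$ replacements, and each search takes time $N^{O(b+1)}$.

At termination, let $i=|A\cap p|$, so that $i\le2b$ by (ii). If $|p^c\setminus A|\ge i+1$, we could remove $A\cap p$ and add $i+1$ elements of $p^c\setminus A$. By (i) this would be a valid replacement. Therefore $|p^c\setminus A|\le i$ and $|A\sd p^c|\le4b$. Finally, enumerate all $p'\subseteq[d]$ within distance $4b$ of $[d]\setminus A$. Since $\mu(p'\cup\{N\})=1_{\{p'=p\}}$, one query per candidate identifies $p$. \qed

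\paragraph{Proof of Proposition \ref{thm:tf}.} Write $n=m-1$, so that $d\le n\le2d$. At $\bW=\mathbf 0$ we have $z_m=\frac1n\sum_{i\le n}x_i$ and $\partial z_m/\partial w_{j,m}=(x_j-z_m)/n$. Up to a term which does not depend on $j$, the sum in the statement equals
\begin{equation}\label{eqn:score}
\sum_mn\,\EE[x_mx_j\phi'(z_m)]-\sum_mn\,\EE[x_j\phi(z_m)\phi'(z_m)].
\end{equation}
Our assumption gives $\phi(t)\phi'(t)=-2ct+c''t^3+O(|t|^5)$ for a constant $c''$. We estimate \eqref{eqn:score} for a fixed derivation, uniformly, and then average over the teacher.

By Lemma~\ref{thm:slack}, the derivation is a tree. Regard each step as a vertex of degree three whose edges are its output and its operands; the bits of $p$ and the last token are edges with a single endpoint. The sets $\Delta_m$ generate all trivial sets, as one sees by repeatedly cancelling the largest index. So a nonempty trivial set is the edge boundary of a nonempty set $R$ of vertices, and its size is $|R|$ plus twice the number of components of $R$. It follows that no trivial set has size $1$ or $2$, that those of size $3$ are the $\Delta_m$, and that each token lies in $O(1)$ trivial sets of size at most $5$.

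\textit{Remainders.} Color the edges properly with three colors. The boundary of any nonempty $R$ contains two edges sharing a vertex, so no color class contains a nonempty trivial set. Each class therefore consists of independent fair signs, as do the irrelevant bits. By the inequalities of Minkowski and Khintchine, $\EE|z_m|^5=O(d^{-5/2})$. The remainders thus contribute $O(d^{-1/2})$ to \eqref{eqn:score}.

\textit{Linear terms.} The quantity $n\,\EE[x_mx_jz_m]$ equals $1$ if $j$ is an operand of step $m$, and $0$ otherwise. Summing over $m$ produces the term $2c\cdot1_{\{j\in p\}}$. Also, $n\,\EE[x_jz_m]=1$ for every $j$.

\textit{Cubic terms.} The quantity $n^3\EE[x_mx_jz_m^3]$ counts the triples $(i_1,i_2,i_3)\in[n]^3$ for which $S=\{m,j\}\sd\{i_1\}\sd\{i_2\}\sd\{i_3\}$ is trivial. As $m\in S$ and $|S|\le5$, there are $O(1)$ possible sets $S$. Each arises from at most six triples unless $S\sd\{m,j\}$ is a singleton. In that case $j$ is an operand of $m$, which happens for at most one $m$, and there are at most $3n$ triples. Hence $\sum_mn\,\EE[x_mx_jz_m^3]=O(1/d)$. Similarly $n^3\EE[x_jz_m^3]=3n-2+O(1)$, so $\sum_mn\,\EE[x_jz_m^3]$ is independent of $j$ up to $O(1/d)$.

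This proves the expansion. By the Cauchy--Schwarz inequality, a gradient error of norm $\varepsilon$ changes each sum by at most $4d^{5/2}\varepsilon$, which gives the last claim. \qed

\section{Proof of Theorem \ref{thm:without}}\label{app:without}

\paragraph{Upper bound.} For $S\subseteq[d]$ and $m>d$, the value $\mu(S\cup\{m\})$ is the probability that token $m$ computes the parity $x_S$. For fixed $m$ these values sum to $1$. By Section~\ref{sec:model}, each can be estimated within $1/(4\kappa)$ without teacher forcing.

Set $\mathcal L_j=\{\{j\}\}$ for $j\le d$. For $m=d+1,\dots,N$, test every $S=S'\sd S''$ with $S',S''\in\bigcup_{i<m}\mathcal L_i$, and put $S$ in $\mathcal L_m$ if the estimate of $\mu(S\cup\{m\})$ is at least $3/(4\kappa)$. Every retained set has true value at least $1/(2\kappa)$. Hence $|\mathcal L_m|\le2\kappa$, and at most $N(2\kappa N)^2$ queries are made.

Some derivation has probability at least $1/\kappa$. By induction on $m$, the parity it computes at position $m$ is tested and retained. Every derivation computes $p$ at position $N$, so $\mathcal L_N=\{p\}$.

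\paragraph{Lower bound.} Let $a=\lfloor k/4\rfloor$ and $U=[2a]$. Let $P'$ consist of the sets $U\cup q$ with $q\subseteq[d]\setminus U$ and $|q|=k-2a$, so that $|P'|=e^{\Omega(d)}$. The teacher $\cT_p$ orders $U$ uniformly at random. It forms a running product of the first $a$ bits of $U$, then the bits of $q$ in increasing order, and then the remaining bits of $U$. This takes $k-1$ steps.

Put $\psi_m(\bx)=\EE[x_m\mid\bx]$. Each position $m$ is of one of three kinds, and its kind does not depend on $p$.
\begin{enumerate}[label=(\roman*)]
\item No bit of $q$ has been used. Then $\psi_m$ does not depend on $p$, and we set $\tilde\psi_m(\bx,y)=\psi_m(\bx)$.
\item All bits of $q$ have been used. Then $x_m$ equals $y$ times the product of the unused bits of $U$. So $\psi_m=y\,\psi_m'$ for a function $\psi_m'$ which does not depend on $p$, and we set $\tilde\psi_m(\bx,y)=y\,\psi_m'(\bx)$.
\item Otherwise $|\psi_m|=|\psi|$, where $\psi$ is the average of $x_R$ over the $a$-element sets $R\subseteq U$. We set $\tilde\psi_m=0$.
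\end{enumerate}
Since $x_m$ is a sign, $\nabla\ell_m(\theta;\bx,x_m)=A_m(\bx)+x_mB_m(\bx)$ for functions with $\sum_m\norm{B_m}\le1$. Define
\[
g_\theta(\bx,y)=\sum_m\big(A_m(\bx)+\tilde\psi_m(\bx,y)B_m(\bx)\big).
\]
Each summand is a convex combination of the two values of $\nabla\ell_m$, so $\norm{g_\theta}\le1$. Only positions of the third kind contribute to the difference from the true gradient. By orthonormality of parities,
\[
\norm{\nabla L_p(\theta)-\EE[g_\theta(\bx,p(\bx))]}\le\EE|\psi|\le\EE[\psi^2]^{1/2}=\binom{2a}a^{-1/2}=e^{-\Omega(d)}.
\]
Lemma~\ref{thm:general} now gives the stated bound. \qed

\end{document}
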